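\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{lmodern}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rrd}{\mathrm{d}}
\newcommand{\iR}{\mathrm{i}\R}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\muc}{\mu_{\mathsf c}}
\newcommand{\mun}{\mu_{\mathsf n}}
\newcommand{\xc}[1]{\par\vspace{.1cm}\noindent{\em #1} }
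\newcommand{\mab}[1]{\par\vspace{.1cm}\noindent\textbf{#1} }

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Minimum Energy Control in Finite von Neumann Algebras]{On Infinite-horizon Minimum Energy Control in Finite von Neumann Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study infinite-horizon minimum energy control for pairs $(A,B)$ of bounded operators in a von Neumann algebra with a faithful normal tracial state. This class contains matrices and statistically homogeneous infinite networks. We prove that a minimizer exists for a dense set of initial states if and only if a dense set of states can be stabilized with finite energy and the Brown measure of $A$ puts no mass on the imaginary axis. The optimal feedback then reflects the unstable part of this measure across the axis. For approximately controllable pairs, the inverse Gramian converges in measure and its limit obeys a Bode formula. For stabilizable finite-dimensional systems with bounded stationary random coefficients, the criterion is, almost surely, that no Lyapunov exponent vanishes.
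\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a separable complex Hilbert space, and let $\cM$ be a von Neumann algebra on $X$ with a faithful normal tracial state $\tau$. We study the linear system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad A,B\in\cM,\quad x(t),u(t)\in X.
\end{equation}

The choice $\cM=\C^{n\times n}$, $\tau=\frac1n\tr$ gives the finite-dimensional systems. The example we have in mind is an infinite network
\begin{equation}\label{eq:network}
\dot x_g=\sum_{h\in G}a_{gh}x_h+b_gu_g,\qquad g\in G.
\end{equation}
Here $G$ is a countable group, the coupling has finite range, and $a_{gh},b_g$ are uniformly bounded random $d\times d$ matrices whose joint law is translation invariant. The state space is $X=\rL^2(\Omega,\ell^2(G,\C^d))$, the algebra consists of the bounded translation covariant random operators, and $\tau(Z)=\frac1d\mathbb E\tr Z_{ee}$. There is a similar trace for every local limit of finite networks of bounded degree~\cite{AL}.

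On a finite horizon, minimum energy control is governed by the Gramian
$$
W_{A,B}(T):=\int_0^Te^{-At}BB^\dagger e^{-A^\dagger t}\,\rrd t .
$$
A state $x_0$ can be steered to $0$ in time $T$ exactly when $x_0\in\ran W_{A,B}(T)^{1/2}$, and the least energy is then $\|W_{A,B}(T)^{-1/2}x_0\|^2$. On an infinite horizon, the least energy need not be attained. We use the formulation of Belabbas and Chen~\cite{BC}.

\begin{definition}[Admissible control]
We write $\cU(x_0)$ for the set of $u\in\rL^2([0,\infty),X)$ under which the solution of~\eqref{eq:sys} starting at $x_0$ tends to $0$ in norm, and call such controls {\em admissible}. The pair $(A,B)$ is {\em stabilizable} if $\cU(x_0)\neq\emptyset$ for a dense set of $x_0$.
\end{definition}

This is the usual notion for matrices. In general, it is implied by exponential stabilizability, and also by approximate controllability.

\begin{problem}[Infinite-horizon minimum energy control]\label{prob}
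For a given $x_0\in X$, find a control that minimizes
$$
\eta(u):=\int_0^\infty\|u(t)\|^2\,\rrd t\qquad\mbox{over } u\in\cU(x_0).
$$
\end{problem}

For matrices, it is proved in~\cite{BC} that Problem~\ref{prob} is solvable for every $x_0$ exactly when $(A,B)$ is stabilizable and $A$ has no imaginary eigenvalue. An operator such as the one in~\eqref{eq:network} may have no eigenvalue at all, and its spectrum may cover a segment of the imaginary axis. It does have a {\em Brown measure}~\cite{Br}: this is the unique compactly supported probability measure $\mu_A$ such that
$$
\tau(\log|A-z|)=\int\log|\lambda-z|\,\rrd\mu_A(\lambda)\qquad\mbox{for all }z\in\C .
$$
For a matrix, $\mu_A$ is the empirical distribution of the eigenvalues. Our main theorem says that this measure decides whether minimizers exist.

\begin{theorem}\label{th:main0}
Let $A,B\in\cM$. Problem~\ref{prob} has a solution for a dense set of $x_0\in X$ if and only if $(A,B)$ is stabilizable and $\mu_A(\iR)=0$.
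\end{theorem}

More precisely, for a stabilizable pair, $\mu_A(\iR)$ is the von Neumann codimension of the set of initial states that have a minimizer. No normality, spectral gap, or spectral decomposition is assumed.

\mab{Extension to other inputs and costs:}
Suppose that $B$ is a bounded operator from another Hilbert space into $X$, and that the cost is $\int_0^\infty\langle Mu,u\rangle\rrd t$ with $M$ positive and invertible. By polar decomposition, the problem is equivalent to Problem~\ref{prob} for the pair $(A,(BM^{-1}B^\dagger)^{1/2})$. Our results thus apply whenever $BM^{-1}B^\dagger\in\cM$. In particular, they contain the complex case of the criterion in~\cite{BC}.

\mab{The issue with infinite dimension.}
Two examples explain the form of Theorem~\ref{th:main0}. In both, $B=I$.

First, without a trace, the spectrum and the imaginary eigenvalues do not decide the question. Let $A$ be multiplication, on the Hardy space of the unit disc, by a conformal map of the disc onto its left half. Then $e^{At}$ is a contraction, and the control $-e^{At}x_0/T$ steers $x_0$ to $0$ in time $T$ with energy at most $\|x_0\|^2/T$. So only the zero control can be optimal. But $\|e^{At}x_0\|^2$ tends to the integral of $|x_0|^2$ over an arc, and hence no $x_0\ne0$ has a minimizer. For $A^\dagger$, every state has a minimizer, because the contractions $e^{A^\dagger t}$ tend to $0$ on the reproducing kernels. The two operators have the same spectrum and no imaginary eigenvalue.

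Second, ``a dense set of $x_0$'' cannot be replaced by ``all $x_0$''. Consider the chain $\dot x_j=a_jx_{j-1}-x_j+u_j$, $j\in\Z$, where the $a_j$ are i.i.d.\ in a compact subinterval of $(0,\infty)$, with $\mathbb E\log a_0<0$ and $\mathbb P(a_0>1)>0$. The Brown measure is uniform on the circle $|\lambda+1|=e^{\mathbb E\log a_0}$~\cite{DS}, which lies in the open left half-plane. By Theorem~\ref{thm:stable} below, a dense set of free trajectories decays. The infimum of the cost is continuous in $x_0$, so it vanishes identically. On the other hand, long runs of weights above $1$ make $\|e^{At}\|$ grow exponentially. Some free trajectory is therefore unbounded, and its initial state has no minimizer.

\mab{Earlier work.}
For controllable matrix pairs, the criterion was also proved by Gharesifard and Lewis~\cite{GL}, and it is closely related to the theory of Willems~\cite{Wi}. The reflection of unstable poles is classical~\cite{KS}. In Hilbert space, the frequency theorem~\cite{LW} requires a uniform estimate along the imaginary axis. Priola and Zabczyk~\cite{PZ} determine when the limiting energy vanishes, in terms of the spectrum if $A$ has a suitable spectral decomposition. Deterministic networks over abelian groups reduce to families of matrices by the Fourier transform~\cite{BPD}. To our knowledge, no existence criterion was available for random or nonabelian networks whose spectrum meets the axis.

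Haagerup and Schultz~\cite{HS09} constructed invariant subspaces that split the Brown measure. They describe these subspaces by the growth of $\Phi^k\xi_k$, for an operator $\Phi\in\cM$, along sequences $\xi_k\to\xi$. Bowen, Hayes, and Lin~\cite{BHL} obtained growth rates of actual orbits along subsequences of times. Admissibility concerns a whole orbit, and it requires us to rule out decay at any rate on the neutral part. Theorem~\ref{thm:stable} supplies what is needed, and its proof does not use the results just quoted.

\mab{Outline of our approach:}
Section~\ref{sec:main} states the results. Section~\ref{sec:control} computes the dimension of the set of solvable states, assuming Theorem~\ref{thm:stable}. The lower bound comes from decaying solutions of the Hamiltonian system, and the upper bound from counting square-integrable adjoint outputs. Theorem~\ref{thm:stable} is proved in Section~\ref{sec:stable}. As in~\cite{BC}, the central object is the limit of an inverse Gramian. Since no Jordan form is available, we find the support of this limit by computing a determinant in two ways. Section~\ref{sec:gramian} treats the controllability Gramian, and Section~\ref{sec:random} treats random time-varying coefficients.

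\mab{Notations:}
We write $Z^\dagger$ for the adjoint, $\D$ for the open unit disc, and $\C_-$, $\C_+$ for the open left and right half-planes. Inner products are linear in the first variable. We set $\log^\pm:=\max(\pm\log,0)$ and $\theta(a+\mathrm ib):=-|a|+\mathrm ib$. The support of a positive operator is the projection onto the closure of its range.

\section{Main Results}\label{sec:main}

We begin with some preliminaries. Let $\cM'$ be the commutant of $\cM$. A {\em module} is an $\cM'$-invariant linear subspace, not necessarily closed, of $X\otimes\mathcal K$, with $\mathcal K$ a separable Hilbert space. A {\em module map} is a bounded operator that commutes with $\cM'$. The projection $P$ onto the closure of a module $\bV$ lies in $\cM\bar\otimes\mathcal B(\mathcal K)$, and we set
$$
\dim\bV:=(\tau\otimes\operatorname{Tr})(P).
$$
Thus $\dim X=1$. If $\bV'\subseteq\bV$ have the same finite dimension, then $\bV'$ is dense in $\bV$. Dimension is continuous along increasing sequences of modules, and along decreasing sequences of closed modules of finite dimension.

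The module maps of a closed module $\bV$ of finite dimension form a von Neumann algebra with a faithful normal trace of mass $\dim\bV$. We use this trace, without normalizing it, to define their Brown measures and the logarithm $\Lambda(Z):=\tau(\log|Z|)$ of their Fuglede--Kadison determinants. The following facts are standard~\cite{FK,Br,HS07,Ne,FaK}.

\begin{enumerate}
\item[(F1)] $\Lambda(ZZ')=\Lambda(Z)+\Lambda(Z')$ and $\Lambda(Z^\dagger)=\Lambda(Z)$. On positive operators, $\Lambda$ is monotone and upper semicontinuous for bounded strong convergence. It is continuous if the operators have a common positive lower bound.
\item[(F2)] The measure $\mu_Z$ is supported on the spectrum, $\mu_{Z^\dagger}$ is its image under conjugation, and $\mu_{f(Z)}=f_*\mu_Z$ for entire $f$. Also, $\int\lambda\,\rrd\mu_Z=\tau(Z)$ and $\int|\lambda|^2\rrd\mu_Z\le\tau(Z^\dagger Z)$.
\item[(F3)] If a closed module $\bV$ is $Z$-invariant, then $\mu_Z$ is the sum of the Brown measures of $Z|_\bV$ and of the compression of $Z$ to $\bV^\perp$.
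\item[(F4)] The closed, densely defined operators affiliated with $\cM$ form a $*$-algebra whose operations are continuous for convergence in measure. For norm bounded sequences, convergence in measure is the same as strong convergence. The trace satisfies the monotone convergence theorem.
\end{enumerate}

If $Z$ is invertible in (F3), then $Z\bV$ is closed and has the dimension of $\bV$, so $Z\bV=\bV$. The restriction and the compression are then invertible as well.

Most of our modules are not closed. We need the following form of the additivity of dimension (compare~\cite[Ch.~6]{Lu}).

\begin{lemma}\label{lem:rank}
Let $\bV$ be a module of finite dimension and $F$ a module map defined on $\overline\bV$. Then $\dim\bV=\dim(\bV\cap\ker F)+\dim F\bV$.
\end{lemma}

\begin{proof}
For closed $\bV$, this follows from polar decomposition. It thus suffices to show that $\bV\cap\ker F$ is dense in $\ker F$. Let $\mathcal N$ be the algebra of module maps of $\overline\bV$, whose commutant is the restriction of $\cM'$. Let $f\in\mathcal N$ be the projection onto $\ker F$.

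Call $\zeta\in\overline\bV$ bounded if $\|a\zeta\|^2\le c\,\tau(a^\dagger a)$ for some $c$ and all $a\in\mathcal N$. Bounded vectors are preserved by $\mathcal N$. They are also dense: if $\langle a\xi,\xi\rangle=\tau(ah_\xi)$, with $h_\xi$ positive and integrable, then the vectors $1_{[0,k]}(h_\xi)\xi$ are bounded and tend to $\xi$.

Given $\epsilon>0$, choose $\xi_1,\dots,\xi_l\in\bV$ that generate a module of dimension greater than $\dim\bV-\epsilon$. The support of $h:=\sum_ih_{\xi_i}$ is the projection onto the closure of that module. So $e:=1_{[\delta,\infty)}(h)$ satisfies $\tau(I-e)<\epsilon$ for some $\delta>0$. If $\zeta=e\zeta$ is bounded, then
$$
\|a\zeta\|^2\le c\,\tau(a^\dagger a\,e)\le\frac c\delta\sum_i\|a\xi_i\|^2\qquad\mbox{for all }a\in\mathcal N.
$$
Hence $(a\xi_i)_i\mapsto a\zeta$ extends to a bounded operator commuting with $\mathcal N$, and $\zeta\in\sum_i\cM'\xi_i\subseteq\bV$. It follows that $\bV$ contains a dense subset of $\ran(e\wedge f)$. Since $\tau(e\wedge f)>\tau(f)-\epsilon$, the lemma is proved.
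\end{proof}

For $\Phi\in\cM$, define the module
$$
\bE(\Phi):=\Big\{\xi\in X:\ \limsup_{k\to\infty}\|\Phi^k\xi\|^{1/k}<1\Big\}.
$$
The technical result on which everything else rests is the following. It holds for any normalization of the trace.

\begin{theorem}\label{thm:stable}
Let $\Phi\in\cM$ be invertible, and let $\bE:=\bE(\Phi)$.
\begin{enumerate}
\item The restriction of $\Phi$ to $\overline\bE$ has Brown measure $\mu_\Phi|_\D$. In particular, $\dim\bE=\mu_\Phi(\D)$. Moreover, $\bE$ contains closed modules, of dimension arbitrarily close to $\dim\bE$, on each of which $\|\Phi^k\xi\|\le cr^k\|\xi\|$ for some $c>0$ and $r<1$.
\item If $\xi\notin\overline\bE$, then
$$
\liminf_{r\downarrow1}\ (r-1)\sum_{k\ge0}r^{-2k}\|\Phi^k\xi\|^2>0 .
$$
In particular, $\Phi^k\xi\to0$ implies that $\xi\in\overline\bE$.
\item Let $Q\in\cM$ be positive, and set
\begin{equation}\label{eq:q}
q(\xi):=\sum_{k\ge0}\langle Q\Phi^k\xi,\Phi^k\xi\rangle,\qquad\bD:=\{q<\infty\},\qquad\bN:=\{q=0\}.
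\end{equation}
Then $\bE+\bN$ is dense in $\bD$, and $\dim\bD=\dim\bN+\mu_\Psi(\D)$, where $\Psi$ is the compression of $\Phi$ to $\bN^\perp$.
\end{enumerate}
\end{theorem}

Item~1 identifies $\overline\bE$ with the Haagerup--Schultz subspace of the open disc. Item~2 is a noncommutative analogue of Kesten's theorem that stationary sums cannot diverge sublinearly~\cite{Kes}.

For $Z\in\cM$, the module $\bE(e^Z)$ is $Z$-invariant and consists of the vectors whose trajectory under $e^{Zt}$ decays exponentially. The Brown measure of $Z$ on its closure is at most $\mu_Z$ by (F3). By item~1 and (F2), this measure is carried by $\C_-$ and has mass $\mu_Z(\C_-)$. Hence
\begin{equation}\label{eq:cont}
\mbox{the restriction of $Z$ to $\overline{\bE(e^Z)}$ has Brown measure $\mu_Z|_{\C_-}$.}
\end{equation}

We return to Problem~\ref{prob}. Let $\bF$ be the set of $x_0$ with $\cU(x_0)\ne\emptyset$, and let $\bS$ be the set of $x_0$ that have a minimizer. Let $X_{\mathsf c}$ be the closed span of the ranges of $A^kB$, for $k\ge0$. The pair is {\em approximately controllable} if $X_{\mathsf c}=X$. Denote by $A_{\mathsf c}$ the restriction of $A$ to $X_{\mathsf c}$, by $A_{\mathsf n}$ its compression to $X_{\mathsf c}^\perp$, and by $\muc,\mun$ their Brown measures. Then $\mu_A=\muc+\mun$.

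\begin{theorem}\label{thm:control}
For any $A,B\in\cM$, the sets $\bF$ and $\bS$ are modules, minimizers are unique, and
\begin{equation}\label{eq:dims}
\dim\bF=\muc(\C)+\mun(\C_-),\qquad\dim\bS=\dim\bF-\muc(\iR).
\end{equation}
If $(A,B)$ is stabilizable, then $\dim\bS=1-\mu_A(\iR)$, and there is a closed operator $\widehat K$, commuting with $\cM'$ and with domain dense in $\overline\bS$, such that the following hold:
\begin{enumerate}
\item For $x_0$ in a dense submodule of $\bS$, the minimizer is the feedback $u^*(t)=-B^\dagger\widehat Kx(t)$, and its cost is $\langle\widehat Kx_0,x_0\rangle$.
\item The operator $A-BB^\dagger\widehat K$ acts boundedly on the domain of $\widehat K$ with the graph norm. Its Brown measure there is $\theta_*(\mu_A|_{\C\setminus\iR})$.
\item $\bS$ contains closed modules, of dimension arbitrarily close to $\dim\bS$, on each of which $\|x(t)\|+\|u^*(t)\|\le ce^{-\gamma t}\|x_0\|$ for some $c,\gamma>0$.
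\end{enumerate}
\end{theorem}

Since $\bS\subseteq\bF$, Theorem~\ref{th:main0} follows at once. Note that if $\mu_A$ is carried by $\iR$, then no nonzero state has a minimizer, whatever $B$ is.

The next result extends the limit theorem for the inverse Gramian in~\cite{BC}.

\begin{theorem}\label{thm:gramian}
Let $A,B\in\cM$ be approximately controllable. As $T\to\infty$, the operator $W_{A,B}(T)^{-1}$ converges in measure to a positive operator $K$ affiliated with $\cM$. Moreover:
\begin{enumerate}
\item $\ker K=\bE(e^{-A^\dagger})^\perp$. This module does not depend on $B$, and its dimension is $\mu_A(\C_-\cup\iR)$.
\item If $x_0$ can be steered to $0$ in finite time, then the least energy on $[0,T]$ tends to $\|K^{1/2}x_0\|^2$.
\item $K$ extends the operator $\widehat K$ constructed for Theorem~\ref{thm:control}.
\item It holds that
\begin{equation}\label{eq:bode}
\tau(B^\dagger KB)=2\int_{\C_+}\re\lambda\ \rrd\mu_A(\lambda).
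\end{equation}
\end{enumerate}
\end{theorem}

For matrices, \eqref{eq:bode} is the identity that links minimum energy to Bode's sensitivity integral and to the least signal-to-noise ratio needed for stabilization~\cite{BMF}. Here it holds although $K$ may be unbounded. Theorem~\ref{thm:gramian} also describes large finite networks.

\begin{corollary}[Large networks]
Let $A_n,B_n\in\C^{n\times n}$ be uniformly bounded in norm. Suppose that the normalized trace of every word in $A_n,B_n,A_n^\dagger,B_n^\dagger$ tends to the trace of the same word in an approximately controllable pair $A,B\in\cM$. Then
$$
\lim_{\epsilon\downarrow0}\ \lim_{T\to\infty}\ \lim_{n\to\infty}\ \frac1n\tr\big(I+\epsilon W_{A_n,B_n}(T)\big)^{-1}=\mu_A(\C_+).
$$
\end{corollary}

\begin{proof}
By polynomial approximation, the inner limit is $\tau((I+\epsilon W_{A,B}(T))^{-1})$. As $T\to\infty$, this tends to $\tau(K(K+\epsilon)^{-1})$. As $\epsilon\downarrow0$, the latter tends to the trace of the support of $K$.
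\end{proof}

The left side is the proportion of directions whose control energy stays positive. It need not be the proportion of unstable eigenvalues of $A_n$. For example, let $A_n=2J_n-I$, with $J_n$ the nilpotent Jordan block, and let $B_n=I$. All eigenvalues equal $-1$, but $\mu_A$ is uniform on the circle $|\lambda+1|=2$, and the proportion is $1/3$.

Finally, we allow the coefficients of a finite-dimensional system to be stationary in time. Let $\phi$ be an invertible measure preserving map of a standard probability space $\Omega$. Let $A(t,\omega)\in\C^{n\times n}$ and $B(t,\omega)\in\C^{n\times m}$ be bounded and measurable, with
\begin{equation}\label{eq:stat}
A(t+1,\omega)=A(t,\phi\omega),\qquad B(t+1,\omega)=B(t,\phi\omega).
\end{equation}
We pose Problem~\ref{prob} in $\C^n$ for each fixed $\omega$, so the control may depend on the whole realization. Let $\chi_1(\omega),\dots,\chi_n(\omega)$ be the Lyapunov exponents of $\dot x=A(t,\omega)x$~\cite{Os}.

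\begin{theorem}\label{thm:random}
Assume~\eqref{eq:stat}, and assume that, almost surely, every initial state has an admissible control. Then, almost surely, the states that have a minimizer form a subspace of codimension $\#\{i:\chi_i=0\}$. The exponents $\limsup_{t\to\infty}\frac1t\log\|x(t)\|$ of the optimal trajectories, counted with multiplicity, are the numbers $-|\chi_i|$ with $\chi_i\ne0$.
\end{theorem}

Zero exponents are also the delicate case in the dual problem of Kalman filtering without model noise; see~\cite{Bo}.

\section{Proof of Theorem~\ref{thm:control}}\label{sec:control}

In this section we take Theorem~\ref{thm:stable} for granted. Let $\cL:=\rL^2([0,\infty),X)$. The admissible pairs $(x_0,u)$ form a module in $X\oplus\cL$, and a nonempty $\cU(x_0)$ is a translate of $\cU(0)$. Thus an admissible control is optimal if and only if it belongs to the closed module
$$
\bY:=\cU(0)^\perp .
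$$
It follows that minimizers are unique, that the optimal pairs form a module $\bG\subseteq X\oplus\bY$, and that $\bF$ and $\bS$ are modules.

For $T>0$, let $\Pi_T$ be multiplication by the indicator of $[0,T]$, and define
$$
\cR_Tv:=\int_0^Te^{-At}Bv(t)\,\rrd t,\qquad\mbox{so that}\qquad(\cR_T^\dagger p)(t)=1_{[0,T]}(t)B^\dagger e^{-A^\dagger t}p .
$$
By analyticity in $t$, we have $\ker\cR_T^\dagger=X_{\mathsf c}^\perp$.

We first compute $\dim\bF$. Let $P$ be the projection onto $X_{\mathsf c}^\perp$. Every trajectory satisfies $Px(t)=e^{A_{\mathsf n}t}Px_0$, so $\dim P\bF\le\mun(\C_-)$ by items~1 and~2 of Theorem~\ref{thm:stable}. Conversely, $\bF\supseteq\bE(e^A)$, and Lemma~\ref{lem:rank} gives
$$
\dim P\bE(e^A)=\dim\bE(e^A)-\dim\bE(e^{A_{\mathsf c}})=\mun(\C_-).
$$
Also, $\bF\cap X_{\mathsf c}$ contains $\ran\cR_1$, which is dense in $X_{\mathsf c}$. Lemma~\ref{lem:rank} now yields the first formula in~\eqref{eq:dims}. The second formula is therefore equivalent to
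\begin{equation}\label{eq:target}
\dim\bS=\mu_A(\C_-)+\muc(\C_+).
\end{equation}

\subsection{Proof of sufficiency}
Consider the Hamiltonian operator on $X\oplus X$,
$$
H:=\begin{bmatrix}A&-BB^\dagger\\0&-A^\dagger\end{bmatrix},
$$
and set $\bE_H:=\bE(e^H)$ and $\pi(x,p):=x$. By (F3), $\mu_H=\mu_A+\mu_{-A^\dagger}$. So, by~\eqref{eq:cont},
\begin{equation}\label{eq:mirror}
\mbox{the restriction of $H$ to $\overline{\bE_H}$ has Brown measure $\theta_*(\mu_A|_{\C\setminus\iR})$.}
\end{equation}

\begin{proposition}\label{prop:suff}
Let $(x_0,p_0)\in\bE_H$ and $(x(t),p(t)):=e^{Ht}(x_0,p_0)$. Then $u^*:=-B^\dagger p$ is the minimizer for $x_0$, and $\eta(u^*)=\langle x_0,p_0\rangle$. Moreover,
$$
\dim\pi\bE_H\ge\mu_A(\C_-)+\muc(\C_+).
$$
\end{proposition}

\begin{proof}
Let $v\in\cU(y_0)$ have trajectory $y$. Then $\frac{\rrd}{\rrd t}\langle y,p\rangle=\langle v,B^\dagger p\rangle$. Since $y\to0$ and $p$ decays exponentially,
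\begin{equation}\label{eq:dual}
\langle y_0,p_0\rangle=-\int_0^\infty\langle v(t),B^\dagger p(t)\rangle\,\rrd t .
\end{equation}
This identity uses only that $p$ is an exponentially decaying solution of $\dot p=-A^\dagger p$.

The control $u^*$ is admissible for $x_0$. Taking $y_0=0$ in~\eqref{eq:dual} shows that $u^*\in\bY$, so $u^*$ is optimal. Taking $v=u^*$ gives its cost.

If $x_0=0$, then $u^*=0$, and so $p_0\in X_{\mathsf c}^\perp$. On this module $A^\dagger$ acts as $A_{\mathsf n}^\dagger$, and hence $p_0\in\bE(e^{-A_{\mathsf n}^\dagger})$. Thus $\dim(\bE_H\cap\ker\pi)\le\mun(\C_+)$. Since $\dim\bE_H=\mu_A(\C_-)+\mu_A(\C_+)$, Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\subsection{Proof of necessity}
The range of $\cR_T^\dagger$ need not be closed, so the multiplier rule does not directly provide a costate for an optimal control. We replace it by a dimension count.

\begin{lemma}\label{lem:Y}
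It holds that $\dim\bY\le\muc(\C_+)$.
\end{lemma}

\begin{proof}
Apply item~3 of Theorem~\ref{thm:stable} with $\Phi=e^{-A^\dagger}$ and $Q=W_{A,B}(1)$. Then
\begin{equation}\label{eq:qB}
q(p)=\int_0^\infty\|B^\dagger e^{-A^\dagger t}p\|^2\rrd t,
\end{equation}
while $\bN=X_{\mathsf c}^\perp$ and $\Psi=e^{-A_{\mathsf c}^\dagger}$. Hence $\dim\bD=\dim\bN+\muc(\C_+)$.

If $\cR_Tv=0$, then $\Pi_Tv\in\cU(0)$. Therefore $\Pi_T\bY$ is orthogonal to $\ker\cR_T$. It thus lies in $\overline{\ran}\,\cR_T^\dagger$, which has dimension $1-\dim\bN$. With $P_\bY$ the projection onto $\bY$, we get
$$
(\tau\otimes\operatorname{Tr})(P_\bY\Pi_TP_\bY)=(\tau\otimes\operatorname{Tr})(\Pi_TP_\bY\Pi_T)\le1 .
$$
Letting $T\to\infty$ shows that $\dim\bY$ is finite.

Let $\Gamma_T$ be the kernel of the module map
$$
X\oplus\bY\to\overline{\ran}\,\cR_T^\dagger,\qquad(p,u)\mapsto\cR_T^\dagger p-\Pi_Tu .
$$
By Lemma~\ref{lem:rank}, $\dim\Gamma_T\ge\dim\bY+\dim\bN$. The $\Gamma_T$ are closed, have finite dimension, and decrease with $T$. So their intersection $\Gamma$ satisfies the same bound. For $(p,u)\in\Gamma$, we have $u(t)=B^\dagger e^{-A^\dagger t}p$ for almost all $t$. Hence $(p,u)\mapsto p$ maps $\Gamma$ injectively into $\bD$, and
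$$
\dim\bY+\dim\bN\le\dim\Gamma\le\dim\bD=\dim\bN+\muc(\C_+). \qedhere
$$
\end{proof}

\begin{proposition}\label{prop:nec}
It holds that $\dim\bS\le\mu_A(\C_-)+\muc(\C_+)$.
\end{proposition}

\begin{proof}
Consider the map $(x_0,u)\mapsto u$ on $\bG$. Its range lies in $\bY$. Its kernel consists of the pairs $(x_0,0)$ with $e^{At}x_0\to0$, and has dimension $\mu_A(\C_-)$ by items~1 and~2 of Theorem~\ref{thm:stable}. Since $\dim\bS\le\dim\bG$, the result follows from Lemmas~\ref{lem:rank} and~\ref{lem:Y}.
\end{proof}

Propositions~\ref{prop:suff} and~\ref{prop:nec} prove~\eqref{eq:target}. They also show that $\pi\bE_H$ is dense in $\bS$.

Now suppose that $(A,B)$ is stabilizable. By~\eqref{eq:dims}, $\mun$ is carried by $\C_-$. Therefore
$$
\dim\pi\bE_H=\dim\bS=1-\mu_A(\iR)=\dim\bE_H .
$$
So $\pi$ is injective on $\overline{\bE_H}$, and we define $\widehat K$ as the operator with graph $\overline{\bE_H}$. Item~1 follows from Proposition~\ref{prop:suff}. The map $\pi$ is unitary from $\overline{\bE_H}$ onto the domain of $\widehat K$ with the graph norm, and it carries $H$ to $A-BB^\dagger\widehat K$. Thus item~2 is~\eqref{eq:mirror}.

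For item~3, take a closed module $\bV\subseteq\bE_H$ on which the decay is uniform, as in item~1 of Theorem~\ref{thm:stable}. Let $\bV'$ be the spectral subspace of the modulus of $\pi|_\bV$ for $[\delta,\infty)$. Then $\pi\bV'$ is closed, the required estimate holds on it, and $\dim\pi\bV'\to\dim\bV$ as $\delta\downarrow0$. \hfill$\qed$

\section{Proof of Theorem~\ref{thm:stable}}\label{sec:stable}

We first show that the restriction of $\Phi$ to the closure of $\bD$ is modeled by a stable contraction when $\bN=0$. We then treat the open disc, the unit circle, and general outputs in turn.

\subsection{A contraction model}
The change of variables that produces the model has an unbounded inverse, and its determinant may vanish. It nevertheless preserves the Brown measure.

\begin{lemma}\label{lem:sim}
Let $Z,Z',S\in\cM$, with $S$ positive and injective. If $ZS=SZ'$, then $\mu_Z=\mu_{Z'}$.
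\end{lemma}

\begin{proof}
The hypothesis is preserved when $Z,Z'$ are replaced by $c(Z-z),c(Z'-z)$, and it implies that $Z'^\dagger S=SZ^\dagger$. So it suffices to prove $\Lambda(Z)\le\Lambda(Z')$ when $Z$ and $Z'$ are contractions. For $\epsilon>0$, set
$$
S_\epsilon:=S(S^2+\epsilon)^{-1/2},\qquad Y_\epsilon:=I-S_\epsilon(I-Z'Z'^\dagger)S_\epsilon .
$$
Then
$$
Z(S^2+\epsilon)Z^\dagger\le SZ'Z'^\dagger S+\epsilon=(S^2+\epsilon)^{1/2}\,Y_\epsilon\,(S^2+\epsilon)^{1/2}.
$$
By (F1), $2\Lambda(Z)\le\Lambda(Y_\epsilon)$. As $\epsilon\downarrow0$, the positive contractions $Y_\epsilon$ converge strongly to $Z'Z'^\dagger$. Upper semicontinuity gives $\Lambda(Z)\le\Lambda(Z')$.
\end{proof}

Given $\Phi\in\cM$ and a positive $Q\in\cM$, define
\begin{equation}\label{eq:R}
V_N:=I+\sum_{k=0}^{N-1}\Phi^{\dagger k}Q\Phi^k,\qquad R:=\lim_{N\to\infty}V_N^{-1}.
\end{equation}
The limit exists strongly, because $V_N^{-1}$ decreases. Let $s$ be the support of $R$.

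\begin{lemma}\label{lem:model}
With the notation of~\eqref{eq:q}, suppose that $\bN=0$. Then $\bD=\ran R^{1/2}$, the operator $I-R$ is injective, and
\begin{equation}\label{eq:form}
q(R^{1/2}\zeta)=\|(I-R)^{1/2}\zeta\|^2\qquad\mbox{for }\zeta\in sX.
\end{equation}
The module $sX$ is $\Phi$-invariant, and there is a module map $\widetilde\Phi$ of $sX$ with $\Phi R^{1/2}=R^{1/2}\widetilde\Phi$. The operators $\widetilde\Phi$ and $\Phi|_{sX}$ have the same Brown measure, and it is carried by $\D$.
\end{lemma}

\begin{proof}
We have $\langle V_N\xi,\xi\rangle=\sup_y\big(2\re\langle\xi,y\rangle-\langle V_N^{-1}y,y\rangle\big)$. Taking the supremum over $N$ gives
$$
\|\xi\|^2+q(\xi)=\sup_y\big(2\re\langle\xi,y\rangle-\|R^{1/2}y\|^2\big).
$$
The right side equals $\|\zeta\|^2$ if $\xi=R^{1/2}\zeta$ with $\zeta\in sX$, and it is infinite if $\xi\notin\ran R^{1/2}$. This identifies $\bD$ and proves~\eqref{eq:form}. Since $\bN=0$, it also shows that $I-R$ is injective.

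Next, $q(\Phi\xi)\le q(\xi)$. So $\Phi$ preserves $\bD$, and it is bounded for the norm $(\|\xi\|^2+q(\xi))^{1/2}$. This defines $\widetilde\Phi$. By the same inequality and~\eqref{eq:form}, the relation
$$
C(I-R)^{1/2}=(I-R)^{1/2}\widetilde\Phi
$$
defines a contractive module map $C$ of $sX$. Lemma~\ref{lem:sim}, applied twice, shows that $\Phi|_{sX}$, $\widetilde\Phi$, and $C$ have the same Brown measure. Finally,
$$
\|C^k(I-R)^{1/2}\zeta\|^2=q(\Phi^kR^{1/2}\zeta)\to0,
$$
since the right side is the tail of a convergent series. So $C^k\to0$ strongly, and (F2) gives $\int|\lambda|^{2k}\rrd\mu_C\le\tau(C^{\dagger k}C^k)\to0$. Hence $\mu_C$ is carried by $\D$.
\end{proof}

\subsection{The case of the open disc}
In this subsection and the next, $\Phi$ is invertible and $Q=\Phi^\dagger\Phi$. Then $\bN=0$ and $V_N=\sum_{k=0}^N\Phi^{\dagger k}\Phi^k$. The next proposition is the core of the paper. Its telescoping of determinants is modeled on the Szeg\H{o}--Kolmogorov formula for the prediction error.

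\begin{proposition}\label{prop:det}
The Brown measure of $\Phi|_{sX}$ is $\mu_\Phi|_\D$, and
\begin{equation}\label{eq:det}
\tau(R)\le-\Lambda(I-R)=2\int\log^-|\lambda|\,\rrd\mu_\Phi(\lambda).
\end{equation}
\end{proposition}

\begin{proof}
We evaluate $\Lambda(I-R)$ in two ways.

\xc{First evaluation.}
From $V_{N+1}-I=\Phi^\dagger V_N\Phi$ we get
$$
\Lambda(V_{N+1})-\Lambda(V_N)=2\Lambda(\Phi)-\Lambda(I-V_{N+1}^{-1}).
$$
The operators $I-V_{N+1}^{-1}$ are bounded below by the invertible operator $I-V_1^{-1}$. So the right side converges by (F1), and
$$
\lim_{N\to\infty}\frac1N\Lambda(V_N)=2\Lambda(\Phi)-\Lambda(I-R).
$$
For $|z|=1$ and $N\ge1$, we have $|\Phi^N-z|^2\le2(I+\Phi^{\dagger N}\Phi^N)\le2V_N$. Apply $\Lambda$ and average over $z$. The mean of $\log|\lambda^N-z|$ is $N\log^+|\lambda|$, so
$$
2N\int\log^+|\lambda|\,\rrd\mu_\Phi\le\Lambda(V_N)+\tau(I)\log2 .
$$
Since $\Lambda(\Phi)=\int\log|\lambda|\,\rrd\mu_\Phi$, the last two displays give
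\begin{equation}\label{eq:first}
-\Lambda(I-R)\ge2\int\log^-|\lambda|\,\rrd\mu_\Phi .
\end{equation}

\xc{Second evaluation.}
Let $\zeta\in sX$ and $\xi=R^{1/2}\zeta$. By our choice of $Q$,
$$
\|\widetilde\Phi\zeta\|^2=\|\Phi\xi\|^2+q(\Phi\xi)=q(\xi)=\|(I-R)^{1/2}\zeta\|^2 .
$$
Thus $\widetilde\Phi^\dagger\widetilde\Phi$ is the restriction of $I-R$ to $sX$. Let $\nu$ be the Brown measure of $\Phi|_{sX}$. By Lemma~\ref{lem:model},
\begin{equation}\label{eq:second}
-\Lambda(I-R)=-2\Lambda(\widetilde\Phi)=2\int\log^-|\lambda|\,\rrd\nu .
\end{equation}

By (F3), $\nu\le\mu_\Phi$. The function $\log^-|\lambda|$ is positive on $\D$, and it is bounded on the support of $\mu_\Phi$. So~\eqref{eq:first} and~\eqref{eq:second} force $\nu=\mu_\Phi$ on $\D$. Since $\nu$ is carried by $\D$, this proves the first assertion and the equality in~\eqref{eq:det}. The inequality follows from $y\le-\log(1-y)$.
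\end{proof}

For $r>0$, let $R_r$ and $s_r$ be the operators obtained from $\Phi/r$ in place of $\Phi$. By Lemma~\ref{lem:model},
\begin{equation}\label{eq:abel}
\sum_{k\ge0}r^{-2k}\|\Phi^k\xi\|^2=\|R_r^{-1/2}\xi\|^2,
\end{equation}
where the inverse is taken on $s_rX$ and the right side is infinite outside $\ran R_r^{1/2}$.

\xc{Proof of item~1.}
By~\eqref{eq:abel}, $\bE$ is the increasing union of the modules $\ran R_r^{1/2}$, for $r<1$. By Proposition~\ref{prop:det}, $\Phi|_{s_rX}$ has Brown measure $\mu_\Phi|_{r\D}$. Hence $\dim\bE=\mu_\Phi(\D)$. The Brown measure of $\Phi$ on $\overline\bE$ has this mass, and by (F3) it dominates $\mu_\Phi|_{r\D}$ for every $r<1$. So it equals $\mu_\Phi|_\D$.

On the range of $1_{[\delta,1]}(R_r)$, formula~\eqref{eq:abel} gives $\|\Phi^k\xi\|\le\delta^{-1/2}r^k\|\xi\|$. The dimension of this range tends to $\dim\bE$ as $\delta\downarrow0$ and then $r\uparrow1$. \hfill$\qed$

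\subsection{The case of the unit circle}
We now use~\eqref{eq:det} for $r>1$. For matrices, trace identities for such shifted Lyapunov equations appear in low gain design~\cite{ZDL}.

\xc{Proof of item~2.}
Let $P$ be the projection onto $\bE^\perp$, and let $\Phi'$ be the compression of $\Phi$ to this module. Then $\Phi'$ is invertible, $\mu_{\Phi'}(\D)=0$ by item~1 and (F3), and $\|\Phi^k\xi\|\ge\|\Phi'^kP\xi\|$. We may therefore assume that $\mu_\Phi(\D)=0$ and $\xi\ne0$. For $r>1$, \eqref{eq:det} gives
$$
\tau(R_r)\le2\int\log^-\frac{|\lambda|}r\,\rrd\mu_\Phi\le2\tau(I)(r-1).
$$
Thus, for any $c>0$, the projection $e_r:=1_{(c(r-1),\infty)}(R_r)$ has trace at most $2\tau(I)/c$.

The functional $a\mapsto\langle a\xi,\xi\rangle$ has an integrable density with respect to $\tau$. So we can fix $c$, independently of $r$, such that $\|e\xi\|^2\le\frac12\|\xi\|^2$ for every projection $e$ of trace at most $2\tau(I)/c$. By~\eqref{eq:abel},
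$$
(r-1)\sum_{k\ge0}r^{-2k}\|\Phi^k\xi\|^2\ge\frac1c\|(I-e_r)\xi\|^2\ge\frac{\|\xi\|^2}{2c}\qquad\mbox{for all }r>1.
$$
This proves the inequality. If $\Phi^k\xi$ tended to $0$, the left side would tend to $0$ as $r\downarrow1$. \hfill$\qed$

\subsection{The case of a general output}
Let $Q$ be any positive element of $\cM$.

\xc{Proof of item~3.}
The module $\bN$ is closed and $\Phi$-invariant, and $Q$ vanishes on it. Let $P$ now be the projection onto $\bN^\perp$. Then $\bD=\bN\oplus P\bD$. The restriction of $q$ to $\bN^\perp$ is the form associated with the pair $(\Psi,Q)$, and it vanishes only at $0$. By Lemma~\ref{lem:model} and (F3),
$$
\dim P\bD\le\mu_\Psi(\D).
$$
On the other hand, $\bE\subseteq\bD$ and $\bE\cap\bN=\bE(\Phi|_\bN)$. By Lemma~\ref{lem:rank}, item~1, and (F3),
$$
\dim P\bE=\mu_\Phi(\D)-\mu_{\Phi|_\bN}(\D)=\mu_\Psi(\D).
$$
So $P\bE$ is dense in $P\bD$, and both have dimension $\mu_\Psi(\D)$. This completes the proof of Theorem~\ref{thm:stable}. \hfill$\qed$

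\section{Proof of Theorem~\ref{thm:gramian}}\label{sec:gramian}

Write $W(T):=W_{A,B}(T)$. By approximate controllability, $W(T)$ is injective for every $T>0$. Take $\Phi=e^{-A^\dagger}$ and $Q=W(1)$ in~\eqref{eq:R}. Then $V_N=I+W(N)$, the form $q$ is given by~\eqref{eq:qB}, and $\bN=0$. The operators $R(T):=(I+W(T))^{-1}$ decrease strongly to $R$. Define
$$
K:=R(I-R)^{-1}.
$$
In the algebra of affiliated operators,
$$
W(T)^{-1}-K=(I-R(T))^{-1}\,(R(T)-R)\,(I-R)^{-1}.
$$
For $T\ge1$, the first factor lies between $0$ and $(I-R(1))^{-1}$, so it is bounded in measure. The second factor tends to $0$ in measure. Hence $W(T)^{-1}\to K$ in measure.

\xc{Proof of item~1.}
The support of $K$ is $s$. By Lemma~\ref{lem:model} and item~3 of Theorem~\ref{thm:stable}, $sX=\overline\bD=\overline{\bE(e^{-A^\dagger})}$. By~\eqref{eq:cont}, this module has dimension $\mu_A(\C_+)$.

\xc{Proof of item~2.}
Write $x_0=W(T_0)^{1/2}y$. For $T\ge T_0$, the operator $Z_T:=W(T)^{-1/2}W(T_0)^{1/2}$ is a contraction, and the least energy on $[0,T]$ is $\|Z_Ty\|^2$. The composition $Z:=K^{1/2}W(T_0)^{1/2}$ is closed, so it agrees with the product in the algebra of affiliated operators. By (F4), $Z_T^\dagger Z_T\to Z^\dagger Z$ in measure. Hence $Z$ is an everywhere defined contraction, the convergence is strong, and $\|Z_Ty\|\to\|K^{1/2}x_0\|$.

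\xc{Proof of item~3.}
Let $(x_0,p_0)\in\bE_H$. Then $p_0\in\bE(e^{-A^\dagger})$, so $p_0=R^{1/2}\zeta_0$ with $\zeta_0\in sX$. Let $\zeta\in sX$ be such that $R^{1/2}\zeta\in\bE(e^{-A^\dagger})$. Apply~\eqref{eq:dual} to the optimal control for $x_0$ and to the adjoint solution starting at $R^{1/2}\zeta$. With the polarized form of~\eqref{eq:form}, this gives
$$
\langle R^{1/2}x_0,\zeta\rangle=\langle(I-R)\zeta_0,\zeta\rangle .
$$
These vectors $\zeta$ form a module whose image under $R^{1/2}$ has dimension $\tau(s)$, so they are dense in $sX$. It follows that $R^{1/2}x_0=(I-R)\zeta_0$, and hence that $Rx_0=(I-R)p_0$. Then $x_0=(I-R)(x_0+p_0)$ and $Kx_0=R(x_0+p_0)=p_0$. Since $K$ is closed, its graph contains $\overline{\bE_H}$.

\xc{Proof of item~4.}
Suppose first that $B$ is invertible. Then $K(T):=W(T)^{-1}$ is bounded and decreases strongly to $K$. From $\dot W=BB^\dagger-AW-WA^\dagger$ we get
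$$
\dot K(T)=K(T)A+A^\dagger K(T)-K(T)BB^\dagger K(T).
$$
Integrating over $[T,T+1]$ and letting $T\to\infty$ yields $-A^\dagger K=K(A-BB^\dagger K)$. Compressing to $sX$, we obtain
$$
(-sA^\dagger s)\,K=K\,s(A-BB^\dagger K)s .
$$
Since $K$ is injective on $sX$, Lemma~\ref{lem:sim} and (F2) show that $-sA^\dagger s$ and $s(A-BB^\dagger K)s$ have the same trace. Hence $\tau(B^\dagger KB)=2\re\tau(sA^\dagger s)$. By~\eqref{eq:cont}, the restriction of $A^\dagger$ to $sX$ has Brown measure $\mu_{A^\dagger}|_{\C_+}$, and~\eqref{eq:bode} follows.

For general $B$, let $K_\epsilon$ and $K_I$ be the limits for the invertible input operators $(BB^\dagger+\epsilon)^{1/2}$ and $I$. Both are bounded, and by item~1 both have support $s$. The case already treated gives
\begin{equation}\label{eq:eps}
\tau(B^\dagger K_\epsilon B)+\tau(\epsilon K_\epsilon)=2\int_{\C_+}\re\lambda\ \rrd\mu_A .
\end{equation}
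Take inverses on $sX$. By~\eqref{eq:form}, $K^{-1}$ is the self-adjoint operator associated with the closed form~\eqref{eq:qB}, and likewise for $K_\epsilon^{-1}$ and $K_I^{-1}$. These forms are additive in $BB^\dagger$. So $K_\epsilon^{-1}$ extends the sum $K^{-1}+\epsilon K_I^{-1}$. By (F4), the closure of this sum is self-adjoint, and therefore
$$
K_\epsilon^{-1}=K^{-1}+\epsilon K_I^{-1}.
$$
Consequently, $K_\epsilon\le K$, $\epsilon K_\epsilon\le K_I$, and $K-K_\epsilon=\epsilon K_\epsilon K_I^{-1}K$. As $\epsilon\downarrow0$, the operators $K_\epsilon$ increase to $K$ in measure, while $\epsilon K_\epsilon$ stays bounded in norm and tends to $0$ in measure. Passing to the limit in~\eqref{eq:eps} proves~\eqref{eq:bode}. \hfill$\qed$

\section{The case of random coefficients}\label{sec:random}

We prove Theorem~\ref{thm:random} by transferring Theorem~\ref{thm:stable} to matrix cocycles. Let $F,Q:\Omega\to\C^{n\times n}$ be measurable, with $Q\ge0$ and with $F$, $F^{-1}$, and $Q$ bounded. Set
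$$
F_k(\omega):=F(\phi^{k-1}\omega)\cdots F(\omega),\qquad q_\omega(\xi):=\sum_{k\ge0}\langle Q(\phi^k\omega)F_k(\omega)\xi,F_k(\omega)\xi\rangle .
$$
Let $E_\omega\subseteq\C^n$ be the subspace on which $F_k(\omega)$ decays exponentially, and let $N_\omega:=\{q_\omega=0\}$. Both depend measurably on $\omega$. The first assertion below is in substance Kesten's theorem~\cite{Kes}.

\begin{lemma}\label{lem:cocycle}
For almost every $\omega$ and all $\xi\in\C^n$, the following hold. If $F_k(\omega)\xi\to0$, then $\xi\in E_\omega$. If $q_\omega(\xi)<\infty$, then $\xi\in E_\omega+N_\omega$.
\end{lemma}

\begin{proof}
Let $\rL^\infty(\Omega,\C^{n\times n})$ act by multiplication on $X:=\rL^2(\Omega\times\Z,\C^n)$, and define the unitary operator $(U\xi)(\omega,j):=\xi(\phi^{-1}\omega,j-1)$. Together they generate the crossed product by $\phi$, which has a faithful normal tracial state. For $\Phi:=UF$, we have $\Phi^k=U^kF_k$ and $U^{-k}QU^k=Q\circ\phi^k$.

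If $\xi\in\bE(\Phi)$, then $\sum_kr^{-2k}\|F_k\xi\|^2<\infty$ for some $r<1$. Hence $\xi(\omega,j)\in E_\omega$ almost everywhere, and the same holds for $\xi\in\overline{\bE(\Phi)}$. Similarly, every element of the closure of $\bE(\Phi)+\bN$ takes its values in $E_\omega+N_\omega$.

Suppose that one of the two assertions fails on a set of positive measure. By measurable selection, there is a measurable field of unit vectors $\xi(\omega)$ violating it on such a set. After shrinking the set, we may assume that $F_k(\omega)\xi(\omega)\to0$ uniformly in the first case, and that $q_\omega(\xi(\omega))$ is bounded in the second. Place this field at $j=0$ and extend it by zero. The resulting element of $X$ contradicts item~2 or item~3 of Theorem~\ref{thm:stable}, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $n_-$ and $n_+$ be the numbers of negative and positive exponents $\chi_i$. The adjoint equation $\dot p=-A(t,\omega)^\dagger p$ has the exponents $-\chi_i$. Let $\Xi(t)$ be the transition matrix of $\dot x=A(t,\omega)x$. We apply Lemma~\ref{lem:cocycle} to $F=\Xi(1)$, and also to
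$$
F=(\Xi(1)^{-1})^\dagger,\qquad Q=\int_0^1\Xi(t)^{-1}B(t)B(t)^\dagger(\Xi(t)^{-1})^\dagger\,\rrd t .
$$
For the second choice, $q_\omega(p_0)=\int_0^\infty\|B^\dagger p\|^2\rrd t$. We work on a set of full measure on which the lemma and Oseledets' theorem hold.

\xc{Upper bound.}
Let $u$ be an optimal control. As in Lemma~\ref{lem:Y}, $\Pi_Tu$ is orthogonal to the kernel of $v\mapsto\int_0^T\Xi^{-1}Bv\,\rrd t$. This map has finite rank, so $u=-B^\dagger p$ on $[0,T]$ for some adjoint solution $p$. The possible values of $p(0)$ form a nonempty affine subspace of $\C^n$ that decreases with $T$. Hence one $p$ works for all $T$.

Since $u$ is square integrable, Lemma~\ref{lem:cocycle} allows us to take $p$ exponentially decaying. So the optimal controls lie in a space of dimension at most $n_+$. The map from a solvable state to its optimal control is linear. Its kernel consists of the states whose free trajectory tends to $0$, and it has dimension $n_-$ by Lemma~\ref{lem:cocycle}. The solvable states thus form a subspace of dimension at most $n_-+n_+$.

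\xc{Lower bound.}
The Hamiltonian system is block triangular, so its exponents are those of its diagonal blocks~\cite{Key}, namely $\pm\chi_i$. Its stable subspace $E^H_\omega$ has dimension $n_-+n_+$ and carries the exponents $-|\chi_i|$ with $\chi_i\ne0$. Identity~\eqref{eq:dual} remains valid for time-varying coefficients, so each $(x_0,p_0)\in E_\omega^H$ yields a minimizer for $x_0$.

If $x_0=0$, then this minimizer $-B^\dagger p$ vanishes. By~\eqref{eq:dual}, $p_0$ is then orthogonal to every state that has an admissible control, so $p_0=0$. Hence $\pi$ is injective on $E^H_\omega$, and $\pi E_\omega^H$ is exactly the set of solvable states.

\xc{The exponents.}
Where $E^H_\omega\neq0$, let $\kappa(\omega)>0$ be the least singular value of $\pi$ on $E^H_\omega$. By Poincar\'e recurrence, $\limsup_k\kappa(\phi^k\omega)>0$ almost surely. Along an optimal trajectory,
$$
\kappa(\phi^k\omega)\,\|(x(k),p(k))\|\le\|x(k)\|\qquad\mbox{and}\qquad\|x(t)\|\le\|(x(t),p(t))\|.
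$$
The exponent of $(x,p)$ exists as a limit, so it equals $\limsup_{t\to\infty}\frac1t\log\|x(t)\|$.
\end{proof}

\end{document}
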